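# Robust Turing Computation with Population Networks: The Role of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmantini, beim Graben, Desroches and Rodrigues proposed extending neural Turing computation to heteroclinic dynamics. We ask whether this can be done robustly. We consider population networks $\dot x_i=x_if_i(x)$ on the unit cube, with Lipschitz growth rates that keep activity bounded, under small adversarial time-dependent errors in those rates. If the errors are otherwise unrestricted, every robustly accepted language is decidable: the outcome depends only on finitely many comparisons between logarithms of the initial activities. If two pairs of populations are identical and the errors respect this symmetry, a polynomial network of 15 populations simulates a universal Turing machine under every sufficiently small such error. In particular, a $C^1$-open set of symmetric networks performs the same universal computation in a bounded state space. The slowdown and the input code are non-elementary.

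## 1 Introduction

Carmantini et al. [1], building on [2, 3], map Turing machines to small discrete-time recurrent networks. They close by proposing a continuous-time version in which a computation is a passage through metastable states joined by heteroclinic orbits. The usual setting for such dynamics is a network of populations $\dot x_i=x_if_i(x)$, for example the Lotka–Volterra model of winnerless competition [4]. Its appeal is robustness. A silent population stays silent, so heteroclinic connections survive errors in the growth rates [5, 6]. We ask whether an unbounded computation can survive these errors too.

Earlier work leaves this open. Heteroclinic and related networks implement logic and finite-state control [7, 8, 9], with any tape kept outside the network. With exact coefficients, replicator equations and related flows in an orthant simulate universal machines [10, 11, 12]. Simulations that tolerate errors exist in unbounded state spaces [13, 14]. In bounded spaces, robustness to additive errors forces finite memory or decidability [15, 16, 17, 18], and Moore [19] questioned whether finite-dimensional universality can be structurally stable at all. But an error in a growth rate is multiplied by $x_i$. It does not blur the difference between activities $10^{-10}$ and $10^{-100}$, so those negative results do not apply.

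We prove two results.

- Against arbitrary small errors in the growth rates, the unbounded information held in small activities cannot be used, and robust reachability is decidable (Theorem 2 and Corollary 3). This holds in every dimension and covers all competitive Lotka–Volterra networks.
- Against errors that respect the exchange of two pairs of identical populations, universal computation is possible (Theorem 1). Symmetry-respecting perturbations are the standard ones in the theory of robust heteroclinic cycles [5].

So the invariant faces that make heteroclinic connections robust are not enough for robust Turing computation, but adding a symmetry group of order four is.

## 2 Methods

### 2.1 Turing machines and counter machines

Every Turing machine can be simulated, after a computable recoding of its input, by a finite program that increments, decrements and tests two counters [20]. Following Minsky's prime-power coding, we store the counters as the exponents of 5 and 7 in an integer $N\ge16$. We need only one kind of operation, called a *pass*:

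$$N\longmapsto \frac{m+1}{m}\,N,\qquad 1\le m\le 7,\quad m\mid N. \tag{1}$$

The passes $m=1,\dots,4$ in succession multiply $N$ by 5, and $m=1,\dots,6$ multiply it by 7. The single passes $m=5$ and $m=7$ decrement the counters. Both zero tests are determined by $N \bmod 35$.

### 2.2 Population networks and disturbances

A *population network* is given by a Lipschitz map $f:[0,1]^n\to\mathbb R^n$ such that, for some $\varepsilon_0>0$, we have $f_i<-\varepsilon_0$ on the face $x_i=1$. Competitive Lotka–Volterra systems with self-inhibition have this form after rescaling. For $\varepsilon\le\varepsilon_0$, an *$\varepsilon$-orbit* is a solution of

$$\dot x_i=x_i\big(f_i(x)+e_i(t)\big),\qquad |e_i(t)|\le\varepsilon, \tag{2}$$

where $e$ is measurable. Initial states lie in $(0,1]^n$, and orbits stay there. All norms are maximum norms.

Two populations $a,\bar a$ are *twins* if exchanging them is a symmetry of the network. A disturbance *respects the twins* if

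$$|e_a(t)-e_{\bar a}(t)|\le\varepsilon\,|a(t)-\bar a(t)|. \tag{3}$$

This holds whenever $e(t)=P(t,x(t))$, where $P$ has the same symmetry and has $C^1$ norm in $x$ at most $\varepsilon/2$.

A network *robustly accepts* a language against a class of disturbances if there are a computable map from words to initial states, a target set $U$, and $\varepsilon,\rho>0$, with the following property. From the code of a word in the language, every $\varepsilon$-orbit of the class enters $U$. From the code of any other word, every such orbit stays at distance at least $\rho$ from $U$.

### 2.3 Depth codes

The *depth* of population $i$ is $u_i=1-\log x_i\ge1$. Depths change at bounded speed, so a deep population needs a long time to become active.

Write $[z]_R=\max(-R,\min(R,z))$. Two lists $(y_1,\dots,y_k)$ and $(y'_1,\dots,y'_k)$ of numbers at least 1 are *$R$-similar* if, with $y_0=y'_0=1$,

$$\Big|\,[\log(y_i/y_j)]_R-[\log(y'_i/y'_j)]_R\,\Big|\le 1/R\qquad(0\le i,j\le k).$$

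The condition becomes stronger as $R$ grows. For each $R$, finitely many sets of mutually $R$-similar lists cover all lists of length $k$.

### 2.4 Statement of results

**Theorem 1.** For every Turing machine there is a network of 15 populations, with two pairs of twins and rational polynomial growth rates, that robustly accepts the machine's halting set against disturbances respecting both pairs. The code of each input can be taken anywhere in a computable open box.

By the remark after (3), all sufficiently $C^1$-close networks with the same symmetry accept the same set from the same codes. The machine may be universal.

**Theorem 2.** Let $f$ be any population network, $0\le\varepsilon<\varepsilon'\le\varepsilon_0$ and $\rho>0$. There is an $R$ with the following property. If $x$ and $x'$ have $R$-similar depths and some $\varepsilon$-orbit from $x$ visits $y$, then some $\varepsilon'$-orbit from $x'$ comes within $\rho$ of $y$ by time $R\max_i u_i(x')$.

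The number $R$ is computable from $n$, upper bounds on $\|f\|$ and its Lipschitz constant, and positive lower bounds on $\varepsilon'-\varepsilon$ and $\rho$.

**Corollary 3.** Consider unrestricted disturbances (2).

(a) Every robustly accepted language is decidable. Membership is determined by locating the ratios among $1,u_1,\dots,u_n$ at the initial state in a finite table.

(b) There is an algorithm that takes a rational polynomial network, a rational initial state and a rational open box $U$, and decides whether the undisturbed orbit enters $U$, under this promise: if it does not, then for some $\varepsilon>0$ no $\varepsilon$-orbit comes within $\varepsilon$ of $U$.

## 3 Counter machines to networks with twins

We first prove Theorem 1. While two twins are both nearly silent, (3) protects their ratio for an arbitrarily long time. Reading or writing that ratio still introduces errors. We therefore store an integer as the *height of a tower of exponentials*, which those errors cannot change.

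We construct a smooth network and make it polynomial at the end. Constants written $O(\cdot)$ or $\Theta(\cdot)$ in this section do not depend on the program, the input or the disturbance.

### 3.1 Network architecture and dynamics

#### 3.1.1 Memory Layer

This layer has three timers $c,g,h$ and two registers $A=(a,\bar a)$ and $B=(b,\bar b)$. The equations are

$$
\begin{aligned}
\dot y&=y\,(r_y-3y),\qquad y\in\{c,g,h\},\\
\dot a&=a\,\big(r_a-3(a+\bar a)-s_a\bar a\big),\\
\dot{\bar a}&=\bar a\,\big(r_a-3(a+\bar a)-s_a a\big),
\end{aligned}
$$

and likewise for $B$. The commands $r\in[-10,1]$ and $s\in[-1,1]$ are smooth functions of the variables in the other layers.

We start with $\bar a<a$ and define the *value* of $A$ as $D_a=\log\big((a-\bar a)/\bar a\big)$. Differentiating and using (3) gives

$$\dot D_a=\Big(s_a+\frac{e_a-e_{\bar a}}{a-\bar a}\Big)a=(s_a+\xi)\,a,\qquad|\xi|\le\varepsilon. \tag{4}$$

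In particular $D_a$ stays finite, so $\bar a<a$ at all times. The same holds for $D_b$.

Take $\varepsilon\le1/20$. All disturbed growth rates in this layer lie in $[-18,2]$. We use the following terms for the five populations $a,b,c,g,h$.

- A population is *raised* if $r=1$. It then grows at rate at least $1/4$ whenever its activity is at most $1/10$.
- It is *sunk* if $r=-10$. It then decays at rate at least 9.
- It is *up* if its activity is at least $1/20$.

#### 3.1.2 Clock Layer

A *gate* is a smooth function of the Memory Layer with values in $[0,1]$. It is closed at 0 and open at 1. The gate of each of the five populations is closed when its activity is at most $1/20$ and open when it is at least $1/10$. The gates of $\bar a$ and $\bar b$ have thresholds $1/200$ and $1/100$.

Since $\bar a<a$, these gates can be symmetric in the twins. For monotone steps $\chi,\bar\chi$ with the stated thresholds, use $1-(1-\chi(a))(1-\chi(\bar a))$ for $a$ and $\bar\chi(a)\bar\chi(\bar a)$ for $\bar a$.

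A *clock* is a planar system with an attracting circle. Its angle satisfies $\dot\varphi=1$, except on short arcs called *barriers*, where

$$\dot\varphi=1-2\omega(\varphi)(1-\text{gate}).$$

Here $\omega$ is a bump with maximum 1, supported on an arc of length $1/50$. For small $\varepsilon$, the error in $\dot\varphi$ is at most $1/4$. Hence:

- outside a barrier, or with the gate open, the speed lies in $[3/4,5/4]$;
- a barrier cannot be passed while its gate stays closed;
- a clock inside a barrier passes it if the gate is open for time $1/25$.

The *main clock* has circumference 200 and one barrier at angle 197.

Each register also has a *loop clock* of circumference 400. For $A$, its first half raises $a$, sinks $c$, and has a barrier at 197 with the gate of $a$. Its second half sinks $a$, raises $c$, and has a barrier at 397 with the gate of $c$. The commands change over the first unit arc of each half. The loop clock of $B$ is the same with $b$ in place of $a$. The commands of a loop clock are ignored unless the program selects them.

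#### 3.1.3 Program Layer

Number the instructions $0,\dots,k$, with $k$ the halting instruction. An instruction specifies the commands, the gate of the main clock, and a successor. The successor may depend on whether $h\le1/20$ or $h\ge1/10$.

Let $\operatorname{rd}$ be a smooth monotone function with values in $[0,k]$, equal to $i$ within $1/4$ of each integer $i\in[0,k]$. Interpolate the commands, the gate and the successor $\operatorname{next}(p,h)$ smoothly, keeping them constant in $p$ on these intervals. We use Branicky's alternating update [21] with rounding, as in [13]:

$$
\begin{aligned}
\dot p&=K\big(\alpha\operatorname{rd}(q)+(1-\alpha)\operatorname{rd}(p)-p\big),\\
\dot q&=K\big(\beta\operatorname{next}(p,h)+(1-\beta)\operatorname{rd}(q)-q\big).
\end{aligned}
$$

The functions $\alpha,\beta$ of the main angle take values in $[0,1]$. They are supported on $[0,1]$ and $[198,199]$ respectively, and each equals 1 on half of its arc.

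Choose $K$ large and then $\varepsilon$ small. Each variable comes within $1/4$ of its new target during its own arc. It stays there until that arc returns, however long this takes. So one revolution of the main clock executes one instruction, provided $h\notin(1/20,1/10)$ whenever it is tested. An instruction lasts at least 160 time units, and its commands are correct except during the first $4/3$.

Rescale the six clock coordinates and $p,q$ so that their operating range lies in $(1/4,3/4)$. Define their growth rates as velocity divided by activity on this range, and extend them smoothly so that they are negative at activity 1. This gives a network of 15 populations.

### 3.2 Exponentiation

**Lemma 4.** Consider an instruction of duration $\tau$ and the five populations $a,b,c,g,h$.

(a) Each depth increases by at most $18\tau$ and decreases by at most $2\tau$. A sunk population gains depth at least $8\tau$.

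(b) A raised population that starts up has activity at least $1/10$ from time 102 on.

(c) If the instruction raises a population of initial depth $u$ and waits for its gate, that population ends up, and $(u-4)/2\le\tau\le4u+O(1)$.

(d) If the instruction sinks $a$, or raises $a$ and waits for its gate, then $\int a\,dt=O(1)$. So $D_a$ changes by $O(1)$. The same holds for $b$.

These statements also apply to a half-turn of a selected loop clock.

*Proof.* Parts (a)–(c) follow from the rate bounds. For (b), the first $4/3$ time units add at most 24 to the depth, and $24+\log2$ is then removed at rate at least $1/4$. For (d), a sunk population decays exponentially. A raised one grows exponentially until it reaches $1/10$, after which the instruction ends in bounded time. Now apply (4). ∎

Unless stated otherwise, an instruction sinks $a,b,h$, raises $c,g$, and sets $s_a=s_b=1$. We use three routines, written here for $A$.

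- $\mathsf{wake}(A)$ has two instructions. The first waits for $c$. The second raises $a$ and waits for $a$.
- $\mathsf{fill}(A,y)$ raises $a$ and the timer $y$, and waits for $y$.
- $\mathsf{drain}(A)$ lets the loop clock command $a$ and $c$, sets $s_a=-1$, and waits for $\bar a$.

Waking changes both register values by $O(1)$. If $a$ starts up, a fill of duration $\tau$ increases $D_a$ by between $\tau/50$ and $2\tau$, by (4) and Lemma 4(b).

**Lemma 5.** Suppose $a,c$ are up and $D_a=D$ is large. Whatever the initial angle of the loop clock, $\mathsf{drain}(A)$ lasts $e^{\Theta(D)}$ and ends with $D_a=O(1)$. The same holds for $B$.

*Proof.* The population sunk in one half-turn is awaited in the next. By Lemma 4(a,c), each complete half-turn lasts at least twice as long as the preceding complete one. Each half-turn also lasts at most a constant times one plus the time already spent in the drain. So $j$ turns take time $e^{\Theta(j)}$.

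In each complete turn, $\int a\,dt=\Theta(1)$. The upper bound is Lemma 4(d), and it applies to partial turns too. The lower bound holds because $a$ exceeds $1/20$ at some moment and has bounded growth rate. So $D_a$ decreases by $\Theta(1)$ per turn.

We have $\bar a=a/(1+e^{D_a})$. The gate of $\bar a$ is therefore closed while $D_a\ge\log200$, and at least a constant times $D$ turns take place.

Suppose $D_a$ reaches 0 before the main clock has passed its barrier. The main clock is then inside the barrier. In the next turn $\bar a$ exceeds $1/40$, and it stays above $1/100$ for time at least $\log(2.5)/18>1/25$. The barrier is passed. Thus there are $\Theta(D)$ turns, and the final value is bounded on both sides. ∎

A partly open gate can leave the main clock hesitating inside its barrier. The loop keeps running meanwhile, so the disturbance cannot stall the computation. Nothing below depends on the loop angle at which a drain ends.

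We combine the routines into two operations.

- $\mathsf{climb}$: run $\mathsf{drain}(A)$ and $\mathsf{wake}(A)$ with $g$ sunk, then $\mathsf{fill}(A,g)$.
- $\mathsf{leap}$: run $\mathsf{wake}(B)$, $\mathsf{fill}(B,h)$ and $\mathsf{drain}(B)$.

The network has *horizon* $Y$ if $h$ has depth at least $Y$ and all five depths are at most $19Y$.

**Lemma 6.** There is a constant $C\ge10^6$ such that the following hold for large $D$ and $Y$, where $E(z)=[e^{z/C},e^{Cz}]$.

(a) Suppose $a,c,g$ are up and $D/2\le D_a\le2D$. After a climb they are up again. The new value of $A$, the duration of the climb, and the durations of its drain and its fill all lie in $E(D)$.

(b) Suppose $h$ has depth at least $Y/2$, all five depths are at most $10^6Y$, and $|D_b|\le\sqrt Y$. A leap ends with a horizon in $E(Y)$ and with $D_b=O(1)$. It changes $D_a$ by $O(1)$.

*Proof.* (a) The drain lasts $\tau=e^{\Theta(D)}$, and waking takes $O(\tau)$. The timer $g$ then has depth $\Theta(\tau)$. So the fill lasts $\Theta(\tau)$ and leaves $D_a=\Theta(\tau)$.

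(b) Waking takes $O(Y)$. The fill lasts $\Theta(Y)$ and leaves $D_b=\Theta(Y)$. The drain lasts $Y'=e^{\Theta(Y)}$, which exceeds all five depths at its start. By Lemma 4(a), $Y'$ is a horizon. The population $a$ is sunk in all four instructions, so Lemma 4(d) applies. ∎

### 3.3 The simulating network

Fix a large integer $J$, and define intervals $I_j=[l_j,L_j]$ by

$$I_0=[J/C,\,CJ],\qquad l_{j+1}=e^{l_j/C},\qquad L_{j+1}=e^{CL_j}.$$

If $z\in I_j$ then $E(z)\subset I_{j+1}$. Moreover,

$$l_{j+1}\ge C^3L_j. \tag{5}$$

This holds for $j=0$ when $J$ is large. If it holds for $j$, then $l_{j+2}\ge e^{C^2L_j}\ge C^3L_{j+1}$. A number in $I_j$ is said to have *height* $j$. A climb adds exactly one to the height of $D_a$, and a leap adds exactly one to the height of the horizon.

The pass (1) is the following program.

1. Run $\mathsf{wake}(A)$, then $\mathsf{fill}(A,g)$ $J$ times, then $2m+1$ climbs.
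2. Run two leaps, then $\mathsf{wake}(A)$, then $2m+2$ climbs with $h$ raised. Test $h$ in the last instruction, and repeat line 2 unless $h\ge1/10$.
3. Run $\mathsf{drain}(A)$.

**Lemma 7.** Let $N\ge16$, $m\le7$ and $m\mid N$. Suppose the pass starts with a horizon of height $2N$, with $g$ up, and with both register values $O(1)$. Then line 2 is executed exactly $N/m-1$ times. The pass ends in a state of the same kind, with a horizon of height $2N(m+1)/m$.

*Proof.* Each of the $J$ fills has bounded duration and adds $\Theta(1)$ to $D_a$. So $D_a$ has height 0 after them, and height $2m+1$ after line 1.

We check that Lemma 6 applies throughout. Let $Y$ be the latest horizon. By Lemma 4, waking $A$ leaves all five depths below $2\cdot10^5Y$. As long as $D_a$ stays at a smaller height than $Y$, the following fills and climbs take total time at most $Y/4$, by (5). So $h$ keeps depth at least $Y/2$, and all five depths stay below $10^6Y$.

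Between drains of $B$ there are $J+O(1)$ instructions. Hence $|D_b|=O(J)\le\sqrt Y$ at the start of each leap. Two leaps and a wake change $D_a$ by only $O(1)$, which Lemma 6(a) allows.

After the $i$-th execution of line 2, the latest horizon $Y$ and the value $D_a$ therefore have heights

$$2N+2i\qquad\text{and}\qquad 2m(i+1)+2i+1.$$

For $i<N/m-1$ the second is smaller. Then $h$ is still deep and line 2 is repeated.

For $i=N/m-1$ the second is larger by one. The last fill then lasts at least $C^3Y$, while $h$ is raised from depth at most $10^6Y$. So $h\ge1/10$ at the test.

Line 3 now lasts for a time of height $2N+2i+2=2N(m+1)/m$. By (5), this time exceeds all five depths at its start, so it is a horizon. Lemma 5 bounds $D_a$. Only $O(1)$ instructions have passed since the last drain of $B$, so $D_b$ is bounded too. ∎

*Proof of Theorem 1.* Translate the machine into passes as in Section 2.1. The finite program counts the executions of line 2 modulo 35. After $i$ executions the new value of $N$ is $(m+1)(i+1)$, so the program knows both zero tests. An initial pass with $m=1$ supplies them at the start.

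To encode $N$, compute an integer $Y\in I_{2N}$. Give $h$ a depth in $(Y,2Y)$, take $a,b,c,g\in(1/10,1/5)$ and $|D_a|,|D_b|<1$, and put the control near the start of instruction 0. These conditions hold on a computable open box.

By Lemma 7, every admissible orbit executes the counter program correctly. The depth of $h$ at the end of each pass determines $N$. If the program halts, the orbit enters $U=\{p>k-1/2\}$. Otherwise $p\le k-3/4$ forever.

Finally, suppose this smooth network tolerates disturbances of size $2\varepsilon$. Approximate its growth rates within $\varepsilon/2$ in $C^1$ by rational polynomials, and average over the two exchanges. Every twin-respecting $\varepsilon$-orbit of the polynomial network is a twin-respecting $2\varepsilon$-orbit of the smooth one. ∎

## 4 Disturbed networks to finite tables

We now prove Theorem 2. Over a time comparable to the largest depth, the deepest population has almost no influence, which allows an induction on dimension. The induction shows that only one unbounded quantity matters from one such time interval to the next: the logarithm of the largest depth. We then remove and repeat cycles, in the manner of pumping arguments for one-counter automata [22].

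### 4.1 Runs and summaries

In depth coordinates the undisturbed equation is $\dot u=F(u)$, with $F(u)=-f(e^{1-u})$. It is defined on $[1,\infty]^n$ and satisfies

$$\|F(u)-F(v)\|\le L\max_i|1/u_i-1/v_i|, \tag{6}$$

because $z\mapsto e^{1-1/z}$ is Lipschitz on $[0,1]$. Choose the time unit so that $\|F\|+\varepsilon_0\le1/10$.

Fix a set $S$ of *active* coordinates and call the others *passive*. Let $F^S$ be $F$ with every passive argument set to $\infty$. An *$\varepsilon$-run* is a Lipschitz path in $\mathbb R^n$ of duration $T\ge1$, with active coordinates at least 1, such that $\|\dot u-F^S(u)\|\le\varepsilon$ almost everywhere. Passive coordinates move but influence nothing.

The *summary* of a run is $(u,v,T,w)$. Here $u$ and $v$ are the initial and final active coordinates, and $w\in\mathbb R^n$ is the mean velocity. We call any such tuple with $v-u=Tw_S$ a summary. Two summaries are *$R$-similar* if the lists $(u,T)$ and $(u',T')$ are $R$-similar, the lists $(v,T)$ and $(v',T')$ are $R$-similar, and $\|w-w'\|\le1/R$.

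**Proposition 8.** For $\kappa>0$ there is an $R$, computable from $n,L,\kappa$, with the following property. For every $S$ and every $\varepsilon\le\varepsilon_0-\kappa$, any summary $R$-similar to that of an $\varepsilon$-run is the summary of an $(\varepsilon+\kappa)$-run.

We begin with small changes to a summary.

**Lemma 9.** Let $(u,v,T,w)$ be the summary of an $\varepsilon$-run. Let $(u',v',T',w')$ be a summary with $|\log(T'/T)|\le\eta$ and $\|w'-w\|\le\eta$. Suppose each active $i$ satisfies one of the following:

- $|\log(u'_i/u_i)|\le\eta$ and $|\log(v'_i/v_i)|\le\eta$;
- $u_i,u'_i\ge T/\sqrt\eta$.

If $\eta$ is small enough in terms of $L$ and $\kappa$, the new summary is that of an $(\varepsilon+\kappa)$-run.

*Proof.* Rescale time linearly to duration $T'$. This changes velocities by $O(\eta)$.

To each passive coordinate, and each active coordinate of the second kind, add an affine function giving the required start and mean velocity. Its slope is $O(\eta)$. For these active coordinates, the old and new values of $1/u_i$ are $O(\sqrt\eta)$.

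Every remaining coordinate is $O(T/\sqrt\eta)$ throughout. Multiply it by the affine function that goes from $u'_i/u_i$ to $v'_i/v_i$. Its velocity changes by $O(\sqrt\eta)$ and its reciprocal by $O(\eta)$.

By (6), the extra disturbance is $O((1+L)\sqrt\eta)$. In this estimate we extend $F$ below 1 by replacing $u_i$ with $\max(u_i,1)$. Since $F_i>\varepsilon_0$ there, the new path never actually goes below 1. ∎

We prove Proposition 8 by induction on $|S|$. It is immediate for $S=\varnothing$, where $F^S$ is constant. Assume from now on that it holds for smaller active sets.

### 4.2 The graph of a run

Let $m(u)$ be the largest active coordinate. Consider an $\varepsilon$-run with $m(u(0))\le T$. Cut it into *steps*, where a step starting at $u$ lasts between $m(u)$ and $3m(u)$. To do so, take steps of duration $m(u)$ until at most $3m(u)$ remains.

Fix a large integer $Q$. With $u_0=1$, define

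$$\text{shape}(u)=\Big(\big\lfloor Q[\log(u_i/u_j)]_Q\big\rfloor\Big)_{i,j\in S\cup\{0\}},\qquad \text{level}(u)=\lfloor Q\log m(u)\rfloor.$$

The number of shapes is at most some $\nu$ computable from $n,Q$. A *vertex* is a pair (shape, level). A state *fits* a vertex if its level and each entry of its shape are within 3 of those of the vertex.

The steps of the run form a walk through these vertices. Each edge changes the level by at most $Q$. The *cost* of an edge is the vector consisting of its duration and the displacements of the passive coordinates.

Put $\ell_*=nQ^2$. A *copy* of an edge has the same two shapes and satisfies one of these conditions:

- it has the same two levels;
- all four old and new levels are at least $\ell_*$, and the level change is altered by at most 1.

If the initial level moves from $\ell$ to $\ell'$, the cost of the copy is defined as $e^{(\ell'-\ell)/Q}$ times the original cost. So an edge or copy starting at level $\ell$ has duration between $e^{\ell/Q}$ and $9e^{\ell/Q}$.

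**Lemma 10.** Let $Q$ be large enough in terms of $n,L,\kappa$. For every copy, some states fit its two ends. Any two such states are joined by an $(\varepsilon+\kappa/2)$-run with exactly the cost of the copy.

*Proof.* At level at least $\ell_*$, the sorted numbers $0,\log u_i$ contain a gap of length at least $Q$. Such gaps can be given any lengths at least $Q$ without changing the shape. So this shape occurs at every level from $\ell_*$ upwards. This gives the first claim.

Let the original step go from $u$ to $v$ in time $\tau$. Let $u',v'$ fit the copy, and let $\tau'$ be its duration. The ratios $m(u)/\tau$ and $m(v)/\tau$ lie between absolute positive constants. They agree with their primed versions up to factors $e^{O(1/Q)}$. Together with the shapes, this shows that the active mean velocities differ by $O(1/Q)$. The passive ones are equal.

If $m(u)\le e^{Q/2}$, the levels are unchanged. The shapes then determine every coordinate of $u$ and $v$ up to a factor $e^{O(1/Q)}$, and Lemma 9 applies.

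Otherwise, a largest coordinate of $u$ stays above $m(u)/2$ throughout the step. Make it passive. By (6), this costs a disturbance $O(Le^{-Q/2})$. Both $\tau$ and $\tau'$ are at least $e^{Q/2}$, so for large $Q$ the two summaries are as similar as the induction hypothesis requires. Apply that hypothesis with $\kappa/4$.

Now start the omitted coordinate at its value in $u'$. It ends at its value in $v'$ and stays above $m(u')/2$. Making it active again costs another $O(Le^{-Q/2})$. ∎

Fix such a $Q$, large enough also for Lemma 9 to absorb errors $O(1/Q)$ with extra disturbance $\kappa/2$. In the next two lemmas, implied constants depend only on $n$ and $Q$.

### 4.3 Changing the scale of a walk

**Lemma 11.** There is a computable $B>Q$ with the following property. Let $\gamma$ be a walk of original edges with all levels at least $\ell_*$ and total level change $\Delta$. Choose new end levels $\ell'_0,\ell'_1\ge\ell_*+B$, and put $\Delta'=\ell'_1-\ell'_0$. Suppose one of these conditions holds:

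(i) $\Delta'=\Delta$;

(ii) $\Delta$ and $\Delta'$ have the same sign and absolute values at least $B$;

(iii) $\gamma$ is closed and nonempty.

Then a walk of copies joins the same end shapes at the new levels, with duration $O(e^{\max(\ell'_0,\ell'_1)/Q})$.

*Proof.* Forget the levels, and regard the edges of $\gamma$ as a graph on at most $\nu$ shapes, weighted by level change. It suffices to find a walk of weight $\Delta'$ that stays within $O(1)$ of the interval between its end levels and visits each level $O(1)$ times. For large $B$ such a walk stays above $\ell_*$, and its duration is bounded by a geometric sum.

Suppose first that all simple cycles have weights of one strict sign, or that there are none. A subwalk of $k$ edges decomposes into a simple path and at least $k/\nu-1$ simple cycles. So $\gamma$ itself has the required properties, which settles (i). Case (iii) cannot occur.

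In case (ii), some simple cycle has the sign of $\Delta$. Pass through it using two simple paths, and repeat it until the total weight is within $\nu Q$ of $\Delta'$. For large $B$ the walk has at least $\nu Q$ edges, so alterations by $\pm1$ remove the discrepancy.

In the remaining situation there are simple cycles of nonnegative and of nonpositive weight, possibly the same one. Then any $\Delta'$ can be reached, as follows.

- Join the end shapes by a walk of at most $3\nu$ edges that meets both cycles.
- Repeat the first cycle with every weight increased by 1, or the second with every weight decreased by 1, until the discrepancy is $O(1)$.
- Insert a bounded number of unaltered turns of the two cycles with total weight zero. These supply enough further edges to remove the discrepancy by alterations. ∎

The next lemma changes the duration of a whole walk while preserving its mean passive velocity.

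**Lemma 12.** There is a computable $D$ with the following property. Let $\gamma$ be the walk of our run, with end levels $\ell_0,\ell_1$, and put $H=\lfloor Q\log T\rfloor$. Let $H',\ell'_0,\ell'_1$ be integers, with $H,H'\ge4D$. For $i=0,1$, suppose that

- $\ell_i$ and $\ell'_i$ are equal or both at least $D$, and
- $H-\ell_i$ and $H'-\ell'_i$ are equal or both at least $D$.

Then a walk of copies joins the same end shapes at levels $\ell'_0,\ell'_1$, with cost

$$e^{(H'-H)/Q}\big(\operatorname{cost}(\gamma)+z\big),\qquad\|z\|\le T/Q.$$

*Proof.* Put $\mu=e^{(H'-H)/Q}$. Let $\eta>0$ be small, to be chosen in terms of $n,Q$. All levels of $\gamma$ are at most $H+Q$.

*Cutting the walk.* Consider $\lceil1/\eta\rceil$ consecutive bands of levels $(\lambda-Q,\lambda]$ just below $Q\log(\eta T)$. For one of them, the edges starting in the band have total duration at most $\eta T$. Fix this $\lambda$. The difference $H-\lambda$ is bounded in terms of $Q,\eta$.

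Call an edge *high* if it has an end above $\lambda$. The other edges form maximal *low stretches*. Each low stretch, except possibly the last, is followed by an edge starting in the chosen band. So their number $k$ satisfies

$$k\,e^{\lambda/Q}=O(\eta T). \tag{7}$$

In particular $k$ is bounded in terms of $n,Q,\eta$.

*Reducing to a few cycles.* Decompose each low stretch into a simple path and simple cycles, now in the graph of (shape, level) pairs. Each of these visits any level at most $\nu$ times, so its duration is $O(e^{\lambda/Q})$.

By Carathéodory's theorem for cones, the total cost of the cycles in a stretch is a nonnegative combination of the costs of at most $n+1$ of them. Select those cycles. Replace the stretch by at most $n+2$ simple paths joining its start, a highest vertex of each selected cycle, and its end, in the order in which the stretch visits them. Include one turn of each selected cycle.

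Together with the high edges, this gives a walk that we call the *skeleton*. By (7), $\operatorname{cost}(\gamma)$ equals the cost of the high edges plus the selected combinations of cycles, up to $O(\eta T)$.

*Marking.* Put $\ell_b=\ell_*+B+Q$ and $E=\lceil Q\log(1/\eta)\rceil$. On each of the simple paths and selected cycles, mark the end vertices and all vertices of level at most $\ell_b$. On a selected cycle with highest level $t$, also mark all vertices of level at least $t-E$.

The *marked levels* are those of the marked vertices, together with all nonnegative integers in the intervals

$$[0,\ell_b],\qquad[\lambda-Q,H+Q],\qquad[t-E,t]\ \text{ for each selected cycle}.$$

Their number has a bound $M$ computable from $n,Q,\eta$. Set $D=MB$.

*Moving the levels.* For each $i=0,1$, there is an increasing integer-valued map $\phi_i$ on the marked levels with

$$\phi_i(0)=0,\qquad\phi_i(\ell_i)=\ell'_i,\qquad\phi_i(H)=H',$$

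which preserves every consecutive gap shorter than $B$ and leaves all other gaps at least $B$.

To construct it, consider an interval between two prescribed levels. If its length is unchanged, translate it. Otherwise its old and new lengths are both at least $MB$. It then contains a gap of length at least $B$. Shorten all such gaps to $B$ and enlarge one of them to obtain the required length. Above $H$, translate.

Both maps fix $[0,\ell_b]$ and translate $[\lambda-Q,H+Q]$ by $H'-H$. Either map transfers the skeleton and the selected cycles to walks of copies. High edges, and single edges between marked vertices, are translated. Any longer piece between consecutive marked vertices has all its levels at least $\ell_*+B$, and is replaced using Lemma 11(i) or (ii).

We must begin with $\phi_0$ and finish with $\phi_1$. If the skeleton contains a high edge or a vertex of level at most $\ell_b$, switch there, since the maps agree.

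Otherwise there is just one low stretch. For small $\eta$ it has a selected cycle, because a simple path lasts only $O(\eta T)$. Let $t$ be the highest level of that cycle. Use Lemma 11(iii) to replace its turn in the skeleton by a walk from level $\phi_0(t)$ to level $\phi_1(t)$, and switch there.

*Restoring the cost.* The cost of every high edge is multiplied by exactly $\mu$. Each transferred simple path has $O(1)$ pieces, so it lasts $O(\mu e^{\lambda/Q})$. The walk used for switching obeys the same bound.

Now take a selected cycle with highest level $t$. If $t-E\le\ell_b$, it is unchanged. Otherwise, its edges within $[t-E,t]$ are all translated by the same amount. The rest consists of $O(1)$ pieces, because the cycle is simple and each such piece begins in $[0,\ell_b]$ or $[t-E,t-E+Q]$.

Both before and after the transfer, those pieces account for a fraction $O(e^{-E/Q})=O(\eta)$ of the cycle's duration. So its mean passive velocity changes by $O(\eta)$. Its new duration is $O(\mu e^{\lambda/Q})$, and the same bound holds for a turn during which we switch maps.

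Repeat each transferred cycle at its place in the skeleton. Choose the number of turns so that its total duration is within one turn of $\mu$ times its duration in the Carathéodory combination. By (7), the resulting walk has cost $\mu\operatorname{cost}(\gamma)+O(\eta\mu T)$. Choose $\eta$ so that the error is at most $\mu T/Q$. ∎

### 4.4 From summaries to decidability

*Proof of Proposition 8.* Choose $T_0$ large in terms of $D,Q,L,\kappa$, and then choose $R$ large. Let $(u,v,T,w)$ be the summary of an $\varepsilon$-run, and let $(u',v',T',w')$ be $R$-similar to it.

Suppose $T\le T_0$. Then $T'$ is close to $T$. Each active coordinate either has nearly the same endpoints in both summaries or is much larger than $T_0$ in both. Lemma 9 applies.

Suppose $T>T_0$ and $m(u)>T$. Make a largest coordinate passive, apply the induction hypothesis with $\kappa/4$, and make it active again. It stays above $T/2$ in the old run and above $T'/4$ in the new one. Since $T'>T_0/2$, these two changes cost only $O(L/T_0)$.

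In the remaining case, form the walk of the run and put $H'=\lfloor Q\log T'\rfloor$. Define

$$
\ell'_0=
\begin{cases}
\ell_0&\text{if }\ell_0\le D+3,\\
\ell_0+H'-H&\text{if }H-\ell_0\le D+3,\\
\text{level}(u')&\text{otherwise,}
\end{cases}
$$

and define $\ell'_1$ in the same way from $\ell_1$ and $v'$. For large $T_0$ and $R$, these levels satisfy the hypotheses of Lemma 12, and $u',v'$ fit the new end vertices.

Lemmas 12 and 10 give an $(\varepsilon+\kappa/2)$-run from $u'$ to $v'$. Its duration is $T'(1+O(1/Q))$, and its passive mean velocity is within $O(1/Q)$ of that in $w'$, with absolute implied constants. Lemma 9 corrects both. Every constant was chosen effectively. ∎

*Proof of Theorem 2.* Similarity of depths makes $\|x-x'\|$ small when $R$ is large. If the orbit reaches $y$ at a time $T<1$, use the same disturbance from $x'$ and apply Gronwall's inequality.

Otherwise, take all coordinates active and let $(u,v,T,w)$ be the summary of the orbit up to $y$. We construct a similar summary starting at the depths $u'$ of $x'$.

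For large $R$, two $R$-similar lists can be extended to $R/4$-similar lists, whatever number is added to the first. To see this, work with logarithms. If the new entry is within $R/2$ of an old entry, copy its offset from that entry, rounding up to 0 if necessary. Otherwise, place its counterpart $R/2$ above the counterpart of the nearest entry below it.

Apply this first to $T$ and then to each $v_i$. We obtain $R_1$-similar lists $(u,T,v)$ and $(u',T',v'')$, where $R_1=R/4^{n+1}$ and $T'\le e^{R/2}m(u')$. Put

$$
v'_i=
\begin{cases}
u'_i+w_iT'&\text{if }u_i\ge\sqrt{R_1}\,T,\\
v''_i&\text{otherwise.}
\end{cases}
$$

In the first case $v'_i/v''_i=1+O(R_1^{-1/2})$. In the second, $(v'_i-u'_i)/T'=w_i+O(R_1^{-1/2})$. So for large $R$, the summary $(u',v',T',(v'-u')/T')$ is as similar to the original as Proposition 8 requires. Its final activities are within $\rho$ of $y$.

Proposition 8 supplies the orbit. Enlarging $R$ absorbs the factor $e^{R/2}$ and the change of time unit. ∎

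*Proof of Corollary 3.* (a) Apply Theorem 2 with disturbance levels $0$ and $\varepsilon$, and tolerance $\rho/2$. The codes of an accepted word and a rejected word cannot be $R$-similar.

Cover the range of the arrays $([\log(u_i/u_j)]_R)_{i,j}$ by finitely many open rational cubes of side less than $1/R$. Label a cube "accept" if it contains the array of an accepted word. This is a finite table. Given a word, compute its code accurately enough to find a cube containing its array, and read the label.

(b) Search for a time at which the undisturbed orbit enters $U$. In parallel, let $\varepsilon$ run through a sequence of admissible rationals tending to 0.

For each $\varepsilon$, Theorem 2 with $x'=x$ gives a computable time $T(\varepsilon)$. If the undisturbed orbit ever enters $U$, some $\varepsilon$-orbit comes within $\varepsilon$ of $U$ by that time. The set visited by $\varepsilon$-orbits in bounded time can be approximated to any accuracy by discretizing time and disturbances. Answer "no" if its distance from $U$ is found to exceed $\varepsilon$.

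Both answers are sound, and the promise ensures that one search terminates. ∎

## 5 Discussion

The two theorems identify what robust computation near silent states requires. A small activity can record a large number, but reading it takes a proportionally long time. Unrestricted disturbances can use that time to corrupt every much smaller stored number. A pair of twins avoids this, because (4) lets a small number wait unchanged while a much larger one is processed. Two such pairs suffice, even though every arithmetic operation is inaccurate.

For the programme of [1], this means that no choice of Lotka–Volterra couplings, and no number of populations, gives a Turing machine that tolerates all small persistent errors in its growth rates. With twins, a computation can proceed through ever longer metastable waits near the faces of the cube, and it survives all sufficiently small errors that respect the symmetry.

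The results have limits. Theorem 1 concerns computability only, since both the initial depth and the running time are towers of exponentials. Its growth rates are polynomials of unspecified degree, and we do not know whether affine ones suffice. Theorem 2 concerns adversarial time-dependent disturbances. It does not settle robustness to constant coefficient errors or to random noise. Finally, the case of exactly one pair of twins lies between the two theorems and remains open.
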